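\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Adversarial Degrees of Freedom for Random $k$-SAT\\ and Graph Colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary inspects a random formula and then fixes some of its variables. How many must be fixed to destroy all solutions without creating a local contradiction? We determine this number up to a logarithmic factor for a class of problems that contains random $k$-SAT for $k\ge3$ and random graph $q$-colouring for $q\ge3$. Add constraints on $n$ variables one at a time. For a small constant $c>0$, with high probability and simultaneously for all $j\le cn$, the number lies between $cj/\log(n/j)$ and $O(j)$ when $j$ steps remain before unsatisfiability. For satisfiable critical formulas it is $n^{1/2+o(1)}$, and for critical $k$-SAT the logarithm is necessary up to a factor $\log\log n$. As a consequence, at every fixed average degree below the $q$-colourability threshold, with high probability every $q$-colouring of a sufficiently small linear number of vertices at pairwise distance at least four extends to the whole graph.
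\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
The degrees of freedom of a random formula count the variables that can be fixed before satisfiability is lost. Basse-O'Connor, Overgaard and Skj{\o}tt \cite{BOS} introduced the notion. They found the values $n^{1/2}$ for under-constrained $2$-SAT and $n^{2/3}$ for $3$-SAT at densities below $3.145$. Basse-O'Connor and Skj{\o}tt \cite{BS} then showed that the exponent for $2$-SAT drops to $1/3$ at criticality. They interpret this as the depth to which a backtracking solver can descend safely, and they link its decrease to the hardness observed near the threshold.

In both papers the variables and their values are chosen before the formula is drawn. A solver, however, chooses them after reading the formula, and it can avoid contradictions that are visible nearby. The dangerous partial assignments are those that pass every local test and still extend to no solution. We ask for the smallest depth at which one of these exists.

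This requires control of all partial assignments at once. One cannot expect to obtain it by repairing a given solution locally. For instance, near the colourability threshold for large $q$, most vertices of a typical colouring cannot be recoloured by small changes \cite{Mol}. We show that, nevertheless, up to the last satisfiable formula of the random process, the safe depth equals the distance to unsatisfiability up to a logarithmic factor.

\subsection{Main result}
Fix $k,q\ge2$ with $(k,q)\ne(2,2)$. A \emph{pattern} is a set $F\subseteq[q]^k$ of forbidden tuples. Let $\nu$ be a probability distribution on patterns such that:
\begin{enumerate}[label=(A\arabic*)]
\item distinct tuples of a pattern in the support of $\nu$ differ in every coordinate;
\item each constant tuple $(c,\dots,c)$ belongs to some pattern in the support of $\nu$.
\end{enumerate}
These assumptions are in force throughout. The variables are $1,\dots,n$ and take values in $[q]$. A \emph{random constraint} places a pattern drawn from $\nu$ on a uniform ordered $k$-tuple of distinct variables. A single uniform forbidden tuple with $q=2$ gives $k$-SAT, and a uniform complementary pair gives not-all-equal $k$-SAT, both for $k\ge3$. Forbidding the constant tuples gives $q$-colouring of graphs for $q\ge3$, and of $k$-uniform hypergraphs for $k\ge3$, $q\ge2$.

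Let $\Phi_m$ consist of the first $m$ terms of a sequence of independent random constraints. Let $H$ be the first $m$ for which $\Phi_m$ is unsatisfiable, and let $m_c=m_c(n)$ be a median of $H$. We write $\varphi[W]$ for the formula formed by the constraints of $\varphi$ that have all their variables in $W$. Put $K_0=4k+2$.

\begin{definition}
A partial assignment $\sigma\in[q]^U$ is \emph{locally consistent} with $\varphi$ if it extends to a solution of $\varphi[W]$ for every $W\supseteq U$ with $|W|\le K_0|U|$. The \emph{adversarial degrees of freedom} $\df(\varphi)$ is the least size $|U|$ of a locally consistent partial assignment that does not extend to a solution of $\varphi$, or $\infty$ if there is none.
\end{definition}

Thus $\df(\varphi)=0$ exactly when $\varphi$ is unsatisfiable. Our main result is an extension theorem.

\begin{theorem}\label{thm:ext}
There is a constant $K$ such that w.h.p.\ the following holds for all $m'\ge m\ge0$ and all nonempty $U\subseteq[n]$ with
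\[
m'-m\ \ge\ K|U|\log(en/|U|).
\]
If $\Phi_{m'}$ is satisfiable, or merely $\Phi_{m'}[[n]\setminus U]$ is, then there is a set $W\supseteq U$ with $|W|\le K_0|U|$ such that every solution of $\Phi_m[W]$ extends to a solution of $\Phi_m$.
\end{theorem}

Call a sequence $m=m(n)$ \emph{critical} if the probability that $\Phi_m$ is satisfiable stays bounded away from $0$ and $1$.

\begin{theorem}\label{thm:df}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item W.h.p., simultaneously for all integers $1\le j\le cn$,
\[
\frac{c\,j}{\log(n/j)}\ \le\ \df(\Phi_{H-j})\ \le\ kj .
\]
\item If $m$ is critical and $\omega\to\infty$, then conditionally on $\Phi_m$ being satisfiable, w.h.p.
\[
\frac{\sqrt n}{\omega\log n}\ \le\ \df(\Phi_m)\ \le\ \omega\sqrt n .
\]
\item For $k$-SAT, if $j/\sqrt n\to\infty$, $j\le cn$ and $|m-m_c|\le j$, then w.h.p.
\[
\df(\Phi_m)\ \le\ Cj\,\frac{\log\log(n/j)}{\log(n/j)} .
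\]
In particular, the upper bound in (2) improves to $\omega\sqrt n\log\log n/\log n$ for $k$-SAT.
\end{enumerate}
\end{theorem}

Albertson \cite{Alb} proved that in a $q$-colourable graph, any precolouring of vertices at pairwise distance at least four extends if $q+1$ colours are available. In a random graph the extra colour is unnecessary for small linear sets, all the way to the threshold.

\begin{corollary}\label{cor:col}
For $q\ge3$ there is $c>0$ with the following property. Fix $d>0$ and $0<\Delta\le1/2$, and suppose that $G(n,\lfloor(d+\Delta)n/2\rfloor)$ is $q$-colourable w.h.p. Then w.h.p.\ in $G(n,\lfloor dn/2\rfloor)$, every $q$-colouring of every set of at most $c\Delta n/\log(1/\Delta)$ vertices at pairwise distance at least four extends to a proper $q$-colouring of the graph.
\end{corollary}

For $q=3$, distance three is not enough. A triangle with three pendant edges occurs with probability bounded away from zero, and its pendant vertices cannot all have the same colour.

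\subsection{Related work}
The degrees of freedom of \cite{BOS,BS} concern one prescribed partial assignment, and local contradictions count as failures. Ours concern all partial assignments, and local contradictions are excused. The proofs in those papers follow unit propagation, which does not decide satisfiability for the problems studied here. The critical window of $2$-SAT, a case that we exclude, has since been described by Ravelomanana \cite{Rav}.

For $k\ge3$, Carenini \cite{Car} proved that the $k$-SAT threshold converges, and Achlioptas and Vorobyev \cite{AV} identified it. Theorem~\ref{thm:ext} therefore applies to sets of linear size at every density below this threshold, which is $4.2667\ldots$ for $k=3$. The window of $k$-SAT has order $\sqrt n$, by work of Wilson \cite{Wil} and OpenAI \cite{OAa,OAb}. We derive the version needed for our class in Lemma~\ref{lem:window}, using Wilson's argument for the lower bound.

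The closest result we know that is uniform over sets of variables is the deletion estimate of OpenAI \cite{OAc}, extended to $k$-SAT for all $k\ge3$ by Panchenko \cite[Lemma~5.3]{Pan}. It states that deleting the best $u$ variables delays unsatisfiability, in mean, by at most $n$ times a small power of $u/n$. Theorem~\ref{thm:ext} gives a delay of $O(u\log(en/u))$ w.h.p.\ for $u\le cn$. It also controls the opposite operation of fixing the worst $u$ variables.

Several ingredients have precedents. Comparing fixed variables and short clauses with fresh constraints goes back to Friedgut \cite{Fri}. Replacing a prescribed colour by forbidden colours at the neighbours is due to Achlioptas and Friedgut \cite{AF}. Gaining a square by removing a variable is central to \cite{Car,OAc}. Local sparsity and closures of sets of variables are standard in proof complexity \cite{CS,AHI}. The new step is an exponentially weighted estimate, Proposition~\ref{prop:key}, which holds for a family of formulas closed under fixing variables and is strong enough for a union bound.

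We do not determine the exact logarithmic correction in Theorem~\ref{thm:df}, and the proof gives no algorithm for finding the extensions.

\section{Preliminaries}

\subsection{Notation and conventions}
We assume that $n$ is large. The letter $C$ denotes constants that depend only on $(k,q,\nu)$ and may change between occurrences. We use small parameters $\eta,\zeta,\delta$, chosen in this order, with $\delta\le\eta$. Until they are fixed in Proposition~\ref{prop:key}, $C$ does not depend on them. Let $\nu_*$ be the least positive mass of $\nu$, and put
\[
\kappa=\frac{\nu_*}{(4q)^k},\quad b=\frac{4\log q}{\kappa},\quad T=bn,\quad \gamma=\frac1{2k},\quad r=\Big\lfloor\frac{\delta n}2\Big\rfloor,\quad \varepsilon=\sqrt\delta,\quad \lambda=\frac{\kappa\delta}{8\log q}.
\]
Note that $\lambda\le\min\{\varepsilon,\kappa/2\}$.

An assignment of a set $V$ with $|V|\ge n/2$ uses some value at least $n/(2q)$ times. By (A2), a random constraint lies inside $V$ and is violated by this assignment with probability at least $\kappa$. A union bound over at most $(q+1)^n$ partial assignments shows that w.h.p.
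\begin{equation}\label{eq:horizon}
\Phi_{\lfloor T/2\rfloor}[V]\text{ is unsatisfiable for all }V\text{ with }|V|\ge n/2 .
\end{equation}

\subsection{Random formulas with extra constraints}
Let random constraints arrive at the times of a Poisson process of rate one, and let $\Psi_t$ be the formula at time $t$. We call these constraints \emph{ordinary}.

A \emph{type} is an arbitrary set of forbidden tuples of some arity between $1$ and $k$. For example, a \emph{pin} has arity one and allows exactly one value. A \emph{design} is a pair $(V,a)$, where $V\subseteq[n]$, $|V|\ge n-r$, and $a=(a_1,\dots,a_s)$ is a list of types. Its \emph{size} is $z=s+n-|V|$, and its formula is
\[
\Gamma_t=\Psi_t[V]\wedge A_1\wedge\dots\wedge A_s .
\]
Here the \emph{extra} constraint $A_i$ places $a_i$ on an independent uniform ordered tuple of distinct variables of $V$.

For a satisfiable formula $\varphi$ on $V$, let $g_V(\varphi)=\EE e^{\lambda\tau}$, where $\tau$ is the first time at which $\varphi\wedge\Psi_t[V]$ is unsatisfiable. For unsatisfiable $\varphi$ put $g_V(\varphi)=0$. The weight $g$ can only increase when constraints are deleted, or when variables are deleted together with their constraints. Since $\PP(\tau>t)\le q^ne^{-\kappa t}$,
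\begin{equation}\label{eq:gmax}
g_V\le 2e^{\delta n/8},\qquad\text{and hence}\qquad Tg_V\le e^{r/2}.
\end{equation}
For events $\mathcal E_t$ we write
\[
\wt{\mathcal E}_V=\int_0^T\EE\big[g_V(\Psi_t[V])\,\one_{\mathcal E_t}\big]\,dt ,
\]
and we usually omit $t$ and $V$. By monotonicity, $\wt{\mathcal E}_V\le\wt{\mathcal E}_{V\setminus W}$.

\subsection{Fixing variables}
For $\sigma\in[q]^W$, the formula $\Gamma|\sigma$ on $V\setminus W$ is obtained by discarding the constraints inside $W$ and substituting $\sigma$ into the others. The \emph{trace} of a constraint on $W$ consists of its type and the names and positions of its variables in $W$. Given the trace of an ordinary or extra constraint, its other variables form a uniform tuple in $V\setminus W$.

A variable is \emph{free} in a formula if it takes all $q$ values among the solutions, and \emph{restricted} otherwise. It is \emph{frozen} if it takes exactly one value. Put $\rho(V)=r-(n-|V|)$. A formula on $V$ is called
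\begin{itemize}
\item \emph{locally satisfiable} if every subformula on at most $\rho(V)$ variables is satisfiable;
\item \emph{trapped} if it is locally satisfiable but unsatisfiable;
\item \emph{stiff} if it is satisfiable and has at most $(1-\eta)n$ free variables;
\item \emph{rigid} if it is stiff and has at least $\zeta n$ frozen variables;
\item \emph{bad} if it is trapped or stiff.
\end{itemize}
Equivalently, a formula is bad if it is locally satisfiable and has at most $(1-\eta)n$ free variables. With suprema over all designs, define
\[
M=\max\Big\{\varepsilon^{-1},\ \sup e^{-z}\wt{\Gamma\text{ bad}}\Big\},\qquad M_s=\sup e^{-z}\wt{\Gamma\text{ stiff}} .
\]
Both are finite by \eqref{eq:gmax}. The same bound gives, for every event $\mathcal E$,
\begin{equation}\label{eq:large}
\wt{\mathcal E}\le e^z\le\varepsilon Me^z\qquad\text{when }z\ge r/2 .
\end{equation}
In proving bounds on designs we may therefore assume that $z<r/2$, so that $\rho(V)>r/2$.

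\subsection{Sketch of proof}
We show that $M$ is bounded independently of $n$. This says that $z$ extra constraints advance unsatisfiability by $O(z)$ steps, with an exponential tail, unless they cause a local contradiction.

Suppose that one extra constraint traps a satisfiable formula. If its neighbourhood is atypical, we fix that neighbourhood and obtain a bad formula of another design, multiplied by a small probability. If it is typical, we remove it and find two independent random variables that are both restricted in the formula of another design. The second variable contributes a factor $O(\eta)$ unless that formula is stiff.

Stiff formulas have small weight for two reasons. Removing a restricted variable exposes a frozen one, and a formula with many frozen variables is killed by new constraints at a rate much larger than $\lambda$. Every case is thus bounded by a small multiple of $M$ itself.

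\section{Main decomposition of probability}
We state the lemmas here and deduce the main results from them. The lemmas are proved in Section~\ref{sec:proofs}.

\subsection{Technical lemmas}
Let $\rk(W)$ be the sum of $(\text{arity}-1)$ over the constraints inside $W$, counted with multiplicity. Let $\ex(W)$ be the number of extra constraints inside $W$. For nonempty $R\subseteq V$, a set $W$ is \emph{$R$-heavy} if $R\subseteq W\subseteq V$, $|W|\le\delta n$, some constraint lies inside $W$, and
\begin{equation}\label{eq:heavy}
\rk(W)\ge|W\setminus R|,\qquad \rk(W)+2k\ex(W)\ge(1+\gamma)|W\setminus R| .
\end{equation}
The set $R$ is \emph{clean} if there is no $R$-heavy set. A \emph{hull} of $R$ is $R$ itself if $R$ is clean, and an inclusion-maximal $R$-heavy set otherwise.

\begin{lemma}\label{lem:hull}
Let $\Gamma$ be locally satisfiable, and let $W$ be a hull of $R$ with $|W|\le\rho(V)$.
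\begin{enumerate}[label=(\arabic*)]
\item For every $\sigma\in[q]^W$, each subformula of $\Gamma|\sigma$ on at most $\rho(V)$ variables is satisfiable.
\item If $R$ is clean, then $\Gamma\wedge\theta$ is locally satisfiable for every satisfiable formula $\theta$ on $R$.
\item If $R$ is clean, then the constraints meeting $R$ are ordinary, have exactly one variable in $R$, and are pairwise disjoint outside $R$.
\end{enumerate}
\end{lemma}

Let $\cR(R)$ be the event that $|R|>\rho(V)$, or that some $R$-heavy set has more than $\rho(V)$ elements, or that $\Gamma|\sigma$ is bad for some $R$-heavy $W$ with $|W|\le\rho(V)$ and some $\sigma\in[q]^W$.

\begin{lemma}\label{lem:rare}
The following hold for every design.
\begin{enumerate}[label=(\arabic*)]
\item Suppose that $\Gamma$ is bad, or that $\Gamma\wedge\theta$ is trapped for some formula $\theta$ on $R$. If $\cR(R)$ fails, then $R$ is clean.
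\item Let $1\le|W|\le\rho(V)$ and $\sigma\in[q]^W$. If the event $\mathcal E$ depends only on the constraints of $\Gamma_T$ inside $W$, then
$\wt{\mathcal E,\ \Gamma|\sigma\text{ bad}}_{V\setminus W}\le\PP(\mathcal E)\,e^{C|W|}Me^z$.
\item For every fixed nonempty $R$, we have $\wt{\cR(R)}\le e^{C|R|}\varepsilon Me^z$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sparse}
For every $\beta>0$ there is $\delta_\beta>0$ such that w.h.p.\ $\rk(W)\le(1+\beta)|W|$ in $\Phi_{\lfloor T\rfloor}$ for all $W$ with $|W|\le\delta_\beta n$. If $\delta\le\delta_{\gamma/2}$, then w.h.p.\ every $\Phi_m$ with $m\le T$ is locally satisfiable, and every hull of a set $U$ in $\Phi_m$ has at most $K_0|U|$ elements.
\end{lemma}

\subsection{Decomposition of the bad event}
The first lemma bounds the rate at which ordinary constraints create bad formulas.

\begin{lemma}\label{lem:flux}
Fix a design, and let $Q$ be an independent random constraint on $V$. If $\mathcal B$ is the class of trapped formulas or the class of bad formulas, then
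\begin{equation}\label{eq:flux}
\int_0^T\EE\big[g_V(\Psi_t[V]\wedge Q)\,\one\{\Gamma_t\notin\mathcal B,\ \Gamma_t\wedge Q\in\mathcal B\}\big]\,dt\le C\varepsilon Me^z .
\end{equation}
Moreover, $\wt{\Gamma\text{ rigid}}\le C\zeta^{-k}\varepsilon Me^z$.
\end{lemma}

\begin{lemma}\label{lem:stiff}
If $\zeta$ is a suitable constant multiple of $\eta$, then $M_s\le C\eta^{-k-1}\varepsilon M$.
\end{lemma}

\begin{lemma}\label{lem:pivot}
For every design and every further extra constraint $A$,
\[
\wt{\Gamma\text{ satisfiable},\ \Gamma\wedge A\text{ trapped}}\le C(\varepsilon M+\eta M+M_s)e^z .
\]
\end{lemma}

\begin{proposition}\label{prop:key}
The parameters can be fixed, independently of $n$ and with $\delta\le\delta_{\gamma/2}$, so that $M=\varepsilon^{-1}$.
\end{proposition}

\begin{proof}
A design without extra constraints has $\wt{\Gamma\text{ trapped}}=0$, because $g$ vanishes on unsatisfiable formulas. Otherwise write $\Gamma=\Gamma'\wedge A$, where $\Gamma'$ belongs to a design of size $z-1$. If $\Gamma$ is trapped, then $\Gamma'$ is trapped or satisfiable. Lemmas~\ref{lem:stiff} and~\ref{lem:pivot} give
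\[
e^{-z}\wt{\Gamma\text{ bad}}\le M_s+e^{-1}M+C(\varepsilon M+\eta M+M_s)\le\big(e^{-1}+C\eta+C\eta^{-k-1}\varepsilon\big)M .
\]
Choose $\eta$ and then $\delta$ so small that the right side is at most $M/2$. The maximum defining $M$ is then attained by $\varepsilon^{-1}$.
\end{proof}

For the rest of this section the parameters are fixed, and constants may depend on them. The proposition also determines the width of the window.

\begin{lemma}\label{lem:window}
The sequence $(H-m_c)/\sqrt n$ is tight, and $\PP(H\in I_n)\to0$ for all deterministic intervals $I_n$ of length $o(\sqrt n)$.
\end{lemma}

\subsection{Establishing the main results}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Fix $W$ with $1\le w=|W|\le r$, an assignment $\sigma\in[q]^W$, and integers $m\le T/2$ and $j\ge0$. Put $V=[n]\setminus W$. Let $\mathcal E$ be the event that $\Phi_m|\sigma$ is trapped and $\Phi_{m+j}[V]$ is satisfiable. We claim that
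\begin{equation}\label{eq:tail}
\PP(\mathcal E)\le 2Me^{Cw-\lambda j}.
\end{equation}
Let $\tau$ be the first time at which $\Psi_t[V]$ is unsatisfiable. Apply Lemma~\ref{lem:rare}(2) to the design $([n],\emptyset)$. By the Markov property,
\[
\EE\int_0^T e^{\lambda(\tau-t)}\,\one\{t<\tau,\ \Psi_t|\sigma\text{ trapped}\}\,dt\le Me^{Cw}.
\]
Let $t_0=0$, and let $t_1<t_2<\cdots$ be the arrival times, which are independent of $\mathcal E$. On $\mathcal E$ the integral is at least
\[
(t_{m+1}-t_m)\,\one\{t_{m+1}\le T\}\,e^{\lambda(t_{m+j+1}-t_{m+1})}.
\]
This variable has mean at least $\frac12(1-\lambda)^{-j}\ge\frac12e^{\lambda j}$, which proves \eqref{eq:tail}.

Take $j=j(w)=\lceil K_1w\log(en/w)\rceil$. There are at most $(qen/w)^w$ pairs $(W,\sigma)$ with $|W|=w$. For large $K_1$, the sum of \eqref{eq:tail} over all $m,W,\sigma$ is at most $Cn\sum_{w\le r}(en/w)^{-3w}=O(1/n)$. Assume that none of these events occurs, and that \eqref{eq:horizon} and the conclusion of Lemma~\ref{lem:sparse} hold.

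Let $m,m',U$ satisfy the hypotheses. If $|U|\ge n/K_0$, take $W=[n]$. Otherwise \eqref{eq:horizon} gives $K|U|\le m'<T/2$, so $K_0|U|\le r$ when $K$ is large. Let $W$ be a hull of $U$ in $\Phi_m$. Then $|W|\le K_0|U|$, and $m+j(|W|)\le m'$ when $K$ is large. Hence $\Phi_{m+j(|W|)}[[n]\setminus W]$ is satisfiable, and so no $\Phi_m|\sigma$ with $\sigma\in[q]^W$ is trapped. Each of these formulas is locally satisfiable by Lemma~\ref{lem:hull}(1), and is therefore satisfiable. Thus every solution of $\Phi_m[W]$ extends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}(1) and (2)]
By \eqref{eq:horizon} and Lemma~\ref{lem:sparse}, w.h.p.\ $r/k\le H\le T/2$. Let $m=H-j$ with $1\le j\le cn$.

For the upper bound, let $U$ be the set of variables of constraints $m+1,\dots,H$, and let $W$ be a hull of $U$ in $\Phi_m$. Then $|W|\le K_0kj\le r$ for small $c$, so $\Phi_H[W]$ has a solution $\sigma$. By Lemma~\ref{lem:hull}(1), the restriction of $\sigma$ to $U$ extends to a solution of $\Phi_m[X]$ for every $X\supseteq U$ with $|X|\le r$. It is therefore locally consistent. It does not extend to a solution of $\Phi_m$, since such a solution would satisfy $\Phi_H$. Hence $\df(\Phi_m)\le kj$.

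For the lower bound, put $u=\df(\Phi_m)\ge1$. Theorem~\ref{thm:ext} with $m'=H-1$ forces $Ku\log(en/u)>j-1$, so $j\le(K+1)u\log(en/u)$. If $u<cj/\log(n/j)$, then $u\log(en/u)\le cj(3+\log(1/c))$. This is a contradiction for small $c$, and (1) follows.

If $m$ is critical, Lemma~\ref{lem:window} gives $m=m_c+O(\sqrt n)$. It also gives $\sqrt n/\omega'\le H-m\le\omega'\sqrt n$ w.h.p., conditionally on $H>m$, for every $\omega'\to\infty$. Part (2) follows from (1) by letting $\omega'$ grow slowly.
\end{proof}

Part (3) is proved in Section~\ref{sec:sat}.

\begin{proof}[Proof of Corollary~\ref{cor:col}]
We may sample edges with replacement. Repeated edges only help colourability, and the probability that none occurs is bounded away from zero. For small $c$, the precoloured set $U$ satisfies $K|U|\log(en/|U|)\le\Delta n/4$ and $K_0|U|\le\delta_{1/13}n$. By Theorem~\ref{thm:ext}, it suffices to extend the precolouring to a set $W$ of at most $\delta_{1/13}n$ vertices.

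If this is impossible, take an edge-minimal subgraph $J$ on $W$, without isolated vertices, to which the precolouring does not extend. Every uncoloured vertex of $J$ has degree at least $3$ in $J$. Let $X$ be the set of uncoloured vertices of $J$ that have a precoloured neighbour in $J$. This neighbour is unique. Let $Y$ be the set of the other uncoloured vertices of $J$, so that $v(J)\le2|X|+|Y|$.

Let $p\le|X|$ be the number of precoloured vertices of degree one. By the distance condition, the neighbour of each of them has all its other neighbours in $Y$. The degree sum $\Sigma$ of $Y$ is thus at least $\max\{2p,3|Y|\}$. Summing $\deg-2$ over $J$ gives
\[
2\big(e(J)-v(J)\big)\ge|X|-p+\frac\Sigma3\ge|X|-\frac{2p}3+\frac{|Y|}2\ge\frac{v(J)}6 .
\]
Hence $e(J)\ge\frac{13}{12}v(J)$, contradicting Lemma~\ref{lem:sparse} with $\beta=1/13$.
\end{proof}

\section{Proofs}\label{sec:proofs}
In Sections~\ref{sec:flux}--\ref{sec:pivot} we assume $z<r/2$, as \eqref{eq:large} allows.

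\subsection{Proof of Lemma~\ref{lem:flux}}\label{sec:flux}
Ordinary constraints inside $V$ arrive at a rate $p\in[1/2,1]$ when $\delta$ is small. Conditioning on the first arrival gives, for every formula $\varphi$,
\[
p\,\EE_Q\big[g_V(\varphi)-g_V(\varphi\wedge Q)\big]=\lambda g_V(\varphi)+p\,\PP_Q(\varphi\text{ satisfiable},\ \varphi\wedge Q\text{ unsatisfiable}).
\]
Write $g=g_V(\Psi_t[V])$ and $g^Q=g_V(\Psi_t[V]\wedge Q)$. For $\varphi=\Psi_t[V]$, the last term is the rate at which satisfiability is lost, so its expected integral is at most $1$. Therefore
\begin{equation}\label{eq:loss}
\int_0^T\EE\big[(g-g^Q)\one\{\Gamma_t\text{ bad}\}\big]\,dt\le2\big(\lambda\wt{\Gamma\text{ bad}}+1\big)\le4\varepsilon Me^z .
\end{equation}

Let $f(t)=\EE[g\,\one\{\Gamma_t\in\mathcal B\}]$. Then $f(0)\ge0$, and $f(T)\le2e^{\delta n/8}q^ne^{-\kappa T}\le1$. The set of constraints present is a finite Markov chain, so
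\[
\frac{f'(t)}p=\EE\big[g^Q\one\{\Gamma_t\notin\mathcal B,\ \Gamma_t\wedge Q\in\mathcal B\}\big]-\EE\big[\one\{\Gamma_t\in\mathcal B\}\big(g-g^Q\one\{\Gamma_t\wedge Q\in\mathcal B\}\big)\big].
\]
Let $R$ be the set of variables of $Q$. The constraint $Q$ is satisfiable by (A1). If $\Gamma$ is bad and $\cR(R)$ fails, then $\Gamma\wedge Q$ is locally satisfiable, by Lemmas~\ref{lem:rare}(1) and~\ref{lem:hull}(2). In that case $\Gamma\in\mathcal B$ implies $\Gamma\wedge Q\in\mathcal B$. The variable in the second expectation is thus at most
\[
(g-g^Q)\one\{\Gamma\text{ bad}\}+g\,\one_{\cR(R)} .
\]
Integrating, and using \eqref{eq:loss} and Lemma~\ref{lem:rare}(3), proves \eqref{eq:flux}.

If $\Gamma$ is rigid, at least $\zeta n/q$ variables are frozen to the same value. By (A2), $\Gamma\wedge Q$ is then unsatisfiable with conditional probability at least $\nu_*(\zeta/2q)^k$. The preceding argument also gives
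\begin{align*}
g\,\one\{\Gamma\text{ rigid},\ \Gamma\wedge Q\text{ unsatisfiable}\}
&\le(g-g^Q)\one\{\Gamma\text{ bad}\}+g\,\one_{\cR(R)}\\
&\quad+g^Q\one\{\Gamma\text{ not trapped},\ \Gamma\wedge Q\text{ trapped}\}.
\end{align*}
Each term on the right has expected integral at most $C\varepsilon Me^z$. This proves the second claim. \qed

\subsection{Exposing a clean set}
The next two proofs use the same conditioning. Fix $R\subseteq V$ with $1\le|R|\le k$, and put $\Gamma^0=\Gamma[V\setminus R]$. Let $d$ be the number of ordinary constraints with exactly one variable in $R$. List their other variables as $u_1,\dots,u_N$, where $N=(k-1)d$. If $\Gamma$ is satisfiable and $R$ is clean, then by Lemma~\ref{lem:hull}(3) the $u_i$ are distinct, and for $\sigma\in[q]^R$,
\[
\Gamma|\sigma=\Gamma^0\wedge S_1\wedge\dots\wedge S_d .
\]
By (A1), each $S_l$ is \emph{simple}, meaning that it has arity $k-1$ and forbids at most one tuple.

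We do not condition on $R$ being clean. We condition only on the event that no extra constraint meets $R$, on $d$, and on the traces of the $d$ constraints. Then $\Gamma^0$ is the formula of the design $(V\setminus R,a)$, and the $d$ tuples outside $R$ are uniform and independent of each other and of $\Gamma^0$. The probability of the value $d$ is at most $(k^2b)^d/d!$ for all $t\le T$, and the law of the traces given $d$ does not depend on $t$.

Suppose that, when $R$ is clean, an event $\mathcal E$ implies a property $\mathcal P$ of $(\Gamma^0,u_1,\dots,u_N)$, which may depend on $d$ and the traces. It follows that
\begin{equation}\label{eq:star}
\wt{R\text{ clean},\ \mathcal E}_V\le\sum_{d\ge0}\frac{(k^2b)^d}{d!}\max_{\text{traces}}\wt{\mathcal P}_{V\setminus R},
\end{equation}
where the right side uses the conditional law. At the cost of a factor $2^d$, we may take $u_1,\dots,u_N$ to be independent and uniform in $V\setminus R$. Factors of the form $e^{C(d+1)}$ in the terms of this series contribute only a constant.

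\subsection{Proof of Lemma~\ref{lem:stiff}}
Let $v$ be uniform in $V$. A stiff formula has at least $\eta n/2$ restricted variables, so
\[
\tfrac\eta2\wt{\Gamma\text{ stiff}}\le\wt{\Gamma\text{ stiff},\ v\text{ restricted}} .
\]
Let $\Gamma^-$ be the formula on $V$ obtained by deleting the ordinary constraints at $v$. We split the event on the right into three cases.

\emph{Case 1: $\cR(\{v\})$ holds.} This contributes at most $C\varepsilon Me^z$.

\emph{Case 2: $\Gamma^-$ is not stiff.} The number $D$ of ordinary constraints at $v$ is Poisson with mean at most $kb$. Generate them as the first $D$ terms of an independent sequence $Q_1,Q_2,\dots$ of random constraints on $V$ containing $v$, and restore them one at a time. For some $l<D$, adding $Q_{l+1}$ turns a formula that is not bad into a bad one.

Let $\pi_l(t)$ be the expectation of the indicator of this transition times the weight just after it. The final weight is no larger. The contribution at time $t$ is therefore at most
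\[
\sum_l\PP(D>l)\,\pi_l(t)\le e^{kb}\sum_l\PP(D=l)\,\pi_l(t).
\]
Since $v$ is uniform, the last sum is the integrand in \eqref{eq:flux} for the class of bad formulas. This case contributes at most $C\varepsilon Me^z$.

\emph{Case 3: $\cR(\{v\})$ fails and $\Gamma^-$ is stiff.} Now $R=\{v\}$ is clean and $\Gamma^0$ is stiff. Give $v$ a value that it takes in no solution of $\Gamma$. Then $\Gamma^0\wedge S_1\wedge\dots\wedge S_d$ is unsatisfiable. Choose a solution $y$ of $\Gamma^0$ that violates as few of the $S_l$ as possible, and a variable $u_i$ of a violated one. Let $\Theta$ be $\Gamma^0$ with every $u_h$, $h\ne i$, pinned to its value under $y$.

The formula $\Theta$ is stiff. Moreover $u_i$ is frozen in $\Theta$, since a solution with another value of $u_i$ would violate fewer of the $S_l$.

There are at most $Nq^N$ choices of $i$ and the pinned values. Fix one, and take the $u_h$ independent. Then $\Theta$ belongs to a design of size at most $z+1+N$, and $u_i$ is independent of it. If $\Theta$ is stiff but not rigid, $u_i$ is frozen with probability at most $2\zeta$. By \eqref{eq:star} and Lemma~\ref{lem:flux}, this case contributes at most $C(\zeta M_s+\zeta^{-k}\varepsilon M)e^z$.

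Taking the supremum over designs, we obtain
\[
\tfrac\eta2M_s\le C\zeta M_s+C\zeta^{-k}\varepsilon M .
\]
The choice $\zeta=\eta/(4C)$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}\label{sec:pivot}
Let $\Pi$ be the supremum of $e^{-z}\wt{\Gamma\text{ satisfiable},\ \Gamma\wedge A\text{ trapped}}$ over all designs and all types of $A$. Let $\Pi_0$ be the same supremum over simple types.

Condition on the tuple of $A$, and let $R$ be its set of variables. The event $\cR(R)$ contributes at most $C\varepsilon Me^z$. Outside it, $R$ is clean by Lemma~\ref{lem:rare}(1). Furthermore $A$ and $\Gamma^0$ are satisfiable, and Lemma~\ref{lem:hull}(1) shows that
\begin{equation}\label{eq:all}
\Gamma|\sigma\text{ is trapped for every }\sigma\in[q]^R\text{ satisfying }A .
\end{equation}

\emph{Reduction to simple types.} Fix one such $\sigma$, depending only on $A$. For some $l\le d$, the formula $\Gamma^0\wedge S_1\wedge\dots\wedge S_{l-1}$ is satisfiable and becomes trapped when $S_l$ is added. Under the conditioning in \eqref{eq:star}, this formula belongs to a design of size at most $z+k+d$, and $S_l$ is a further extra constraint of simple type. Hence
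\begin{equation}\label{eq:reduce}
\Pi\le C\varepsilon M+C\Pi_0 .
\end{equation}

\emph{Two restricted variables.} Now let $A$ be simple. We claim that \eqref{eq:all} yields a solution $y$ of $\Gamma^0$ and indices $i\ne j$ such that both $u_i$ and $u_j$ are restricted in
\[
\Theta=\Gamma^0\wedge\bigwedge_{h\ne i,j}\{u_h=y(u_h)\}.
\]

If $k\ge3$, fix $\sigma$ satisfying $A$, and choose $y$ to violate as few of the $S_l$ as possible. Let $u_i,u_j$ be two variables of one violated $S_l$. By minimality, both are frozen in $\Theta$.

If $k=2$, then $R=\{v\}$ and $q\ge3$, so $A$ allows two values $c\ne c'$ of $v$. Call a value of $u_h$ \emph{blocking} if the constraint between $v$ and $u_h$ forbids it together with $c$ or with $c'$. By (A1), each $u_h$ has at most two blocking values, and no value is forbidden together with both $c$ and $c'$. By \eqref{eq:all}, every solution of $\Gamma^0$ gives blocking values to at least two of the $u_h$. Choose $y$ with as few blocking values as possible, and let $u_i,u_j$ have blocking values under $y$. By minimality, both have blocking values in every solution of $\Theta$. Since $q\ge3$, both are restricted. This proves the claim.

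\emph{Summation.} Put $R'=\{u_1,\dots,u_N\}$. Under the conditioning in \eqref{eq:star}, this set is independent of $\Gamma^0$. By Lemma~\ref{lem:rare}(3), the event $\cR(R')$ for $\Gamma^0$ has weight at most $e^{CN}\varepsilon Me^{z+k}$.

Suppose that this event fails. Since $\Gamma^0\wedge S_1\wedge\dots\wedge S_d$ is trapped, $R'$ is clean in $\Gamma^0$ by Lemma~\ref{lem:rare}(1). Let $\Theta'$ be $\Theta$ with $u_i$ pinned to a value that it takes in no solution of $\Theta$. By Lemma~\ref{lem:hull}(2), $\Theta'$ is trapped.

There are at most $N^2q^N$ choices of $i,j$ and the pinned values. Fix one, and take the $u_h$ independent. Then $\Theta$ and $\Theta'$ belong to designs of size at most $z+k+N$, and $u_j$ is independent of both. A satisfiable formula that is not stiff has fewer than $\eta n$ restricted variables. Thus
\begin{align*}
\wt{\Theta\text{ satisfiable},\ u_j\text{ restricted in }\Theta,\ \Theta'\text{ trapped}}
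&\le2\eta\wt{\Theta'\text{ trapped}}+\wt{\Theta\text{ stiff}}\\
&\le(2\eta M+M_s)e^{z+k+N}.
\end{align*}
Summing in \eqref{eq:star} gives $\Pi_0\le C(\varepsilon M+\eta M+M_s)$, and \eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of technical lemmas}
We start with two observations. First, put $x=|W|/n$. A random constraint lies inside $W$ with probability at most $x^k$. So in both $\Psi_T$ and $\Phi_{\lfloor T\rfloor}$,
\begin{equation}\label{eq:moment}
\EE\,x^{-\rk(W)}\le e^{Tx}=e^{b|W|}.
\end{equation}

Second, consider a minimally unsatisfiable subformula of $\Gamma$ or of some $\Gamma|\sigma$. Let $X$ be its set of variables, and suppose it stems from $e_0$ ordinary and $e_1$ extra constraints of $\Gamma$. By (A1), an ordinary constraint forbids at most one value of a variable once its other variables are assigned. By minimality, a variable of $X$ that lies in none of the $e_1$ extra constraints lies in at least $q$ of the ordinary ones. Hence $ke_0\ge q(|X|-ke_1)$. As $q(k-1)/k\ge4/3$, we obtain
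\begin{equation}\label{eq:dense}
(k-1)e_0+2ke_1\ge\tfrac43|X| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
(1) Otherwise take a minimally unsatisfiable subformula of $\Gamma|\sigma$ with variable set $X$, where $1\le|X|\le\rho(V)$. It is connected, so its constraints have total $(\text{arity}-1)$ at least $|X|-1$. Since $\Gamma$ is locally satisfiable, one of them stems from a constraint that meets $W$ and therefore has larger arity. Thus $\rk(W\cup X)\ge\rk(W)+|X|$.

The hull $W$ satisfies \eqref{eq:heavy}. By \eqref{eq:dense} and $1+\gamma\le4/3$, so does $W\cup X$. As $|W\cup X|\le2r\le\delta n$, this set is $R$-heavy, which contradicts the definition of a hull.

(2) Let $\sigma\in[q]^R$ satisfy $\theta$, and let $|X|\le\rho(V)$. No constraint of $\Gamma$ lies inside $R$. By (1), $\sigma$ extends to a solution of $\Gamma[R\cup X]$.

(3) In each excluded case, add the variables of the offending constraints to $R$. An extra constraint of arity $h$ adds at most $h-1$ variables. An ordinary constraint with at least two variables in $R$ adds at most $k-2$. Two ordinary constraints that meet $R$ and share a variable outside $R$ add at most $2k-3$. Each of the resulting sets satisfies \eqref{eq:heavy}, and so is $R$-heavy.
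\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
(1) Suppose that $R$ is not clean, and let $W$ be a hull. As $\cR(R)$ fails, $|W|\le\rho(V)$. Choose a solution $\sigma$ of $\Gamma[W]$, or of $\Gamma[W]\wedge\theta$ in the second case. Then $\Gamma|\sigma$ is locally satisfiable by Lemma~\ref{lem:hull}(1). Each of its solutions combines with $\sigma$ to a solution of $\Gamma$, or of $\Gamma\wedge\theta$. So it has at most $(1-\eta)n$ free variables and is bad. This is a contradiction.

(2) Condition on the traces on $W$ of all extra constraints and on $\Psi_T[W]$. This determines $\mathcal E$. Condition also on the number $d$ and the traces of the constraints of $\Psi_t[V]$ that meet both $W$ and $V\setminus W$. Then $\Gamma_t|\sigma$ is the formula of a design on $V\setminus W$ of size at most $z+|W|+d$. In the law of the conditioning data, only the probability of $d$ depends on $t$, and it is at most $(kb|W|)^d/d!$. Thus
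\[
\wt{\mathcal E,\ \Gamma|\sigma\text{ bad}}_{V\setminus W}\le\PP(\mathcal E)\sum_{d\ge0}\frac{(kb|W|)^d}{d!}Me^{z+|W|+d}\le\PP(\mathcal E)e^{C|W|}Me^z .
\]

(3) If $z\ge r/2$ or $|R|\ge r/2$, the claim follows from \eqref{eq:gmax} and $\varepsilon M\ge1$. Otherwise fix $W\supseteq R$ with $x=|W|/n\le\delta$, and put $w=|W\setminus R|$. Let $\mathcal E_W$ be the event that $W$ is $R$-heavy in $\Gamma_T$. It holds whenever $W$ is $R$-heavy at an earlier time.

An extra constraint of arity $h$ lies inside $W$ with probability at most $(2x)^h$, and there are at most $\delta n$ extra constraints. Together with \eqref{eq:moment}, this gives
\[
\EE\big[x^{-\rk(W)}\delta^{-\ex(W)}\big]\le e^{b|W|}\big(1+2^kx/\delta\big)^{\delta n}\le e^{C|W|}.
\]
On $\mathcal E_W$ we have $\rk(W)\ge w$. Also, the integer $\rk(W)-w+\ex(W)$ is positive and at least $\gamma^2w$, by \eqref{eq:heavy} and because some constraint lies inside $W$. Markov's inequality yields
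\[
\PP(\mathcal E_W)\le e^{C|W|}x^w\delta^{(1+\gamma^2w)/2}.
\]
The contribution of $W$ to $\wt{\cR(R)}$ is at most $\PP(\mathcal E_W)e^{C|W|}Me^z$. If $|W|\le\rho(V)$, this follows from (2) summed over $\sigma$. If $|W|>\rho(V)>r/2$, it follows from \eqref{eq:gmax}. There are at most $n^w/w!$ choices of $W$, and $n^wx^w/w!\le e^{|W|}$. For small $\delta$ we conclude that
\[
\wt{\cR(R)}\le Me^z\sum_{w\ge0}e^{C(|R|+w)}\delta^{(1+\gamma^2w)/2}\le2e^{C|R|}\varepsilon Me^z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By \eqref{eq:moment}, the failure probability is at most
\[
\sum_{1\le w\le\delta_\beta n}\big(e^{b+1}(w/n)^\beta\big)^w,
\]
which tends to zero for small $\delta_\beta$. Now take $\beta=\gamma/2<1/3$. Local satisfiability follows from \eqref{eq:dense}. A $U$-heavy set $W$ satisfies $(1+\gamma)(|W|-|U|)\le(1+\gamma/2)|W|$, that is, $|W|\le(4k+2)|U|$.
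\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}
Let $Q$ be an independent random constraint. Let $\tau$ and $\tau_Q$ be the first times at which $\Psi_t$ and $\Psi_t\wedge Q$, respectively, are unsatisfiable, both capped at $T$.

The Poincar\'e inequality \cite[Chapter~18]{LP} bounds the variance of a square-integrable function of a Poisson process by the mean squared effect of one added point, integrated against the intensity. Adding $Q$ at any time lowers $\tau$ by at most $\tau-\tau_Q$. Hence
\[
\operatorname{Var}\tau\le T\,\EE(\tau-\tau_Q)^2=2T\,\EE\int_0^T(\tau-t)\,\one\{\tau_Q\le t<\tau\}\,dt .
\]
We have $\tau-t\le\lambda^{-1}e^{\lambda(\tau-t)}$. By Proposition~\ref{prop:key} and the Markov property, the times at which $\Psi_t\wedge Q$ is trapped contribute $O(1)$ to the last expectation.

At any other contributing time, $Q$ belongs to a minimally unsatisfiable subformula on a set $W$ of $w\le r$ variables. By \eqref{eq:dense}, $\rk(W)\ge w+\lceil w/3\rceil-(k-1)$ in $\Psi_T$. By \eqref{eq:moment}, and with $\delta$ chosen small enough, such a set exists with probability at most
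\[
\sum_{w=k}^r\frac{n^{w-k}}{(w-k)!}\,e^{bw}\Big(\frac wn\Big)^{w-k+1+\lceil w/3\rceil}\le\sum_{w=k}^re^{(b+1)w}\Big(\frac wn\Big)^{1+\lceil w/3\rceil}=O(n^{-2}).
\]
The integral is at most $T^2$, so $\operatorname{Var}\tau=O(n)$. W.h.p.\ $H\le T/2$ and $\tau=t_H$. By Kolmogorov's maximal inequality, $\max_{m\le T}|t_m-m|/\sqrt n$ is tight. This proves the first claim.

The second claim follows the argument of \cite{Wil}. Call a constraint of $\Phi_{\lfloor T\rfloor}$ \emph{isolated} if it shares no variable with another one. The number of isolated constraints is at most $n/k$ and has mean of order $n$. It changes by $O(1)$ when one constraint is changed. So w.h.p.\ there are $\Omega(n)$ isolated and $\Omega(n)$ non-isolated constraints.

Condition on the two ordered lists of these constraints. Their interleaving is uniform. Isolated constraints do not affect satisfiability, so $H$ is the position of the $i$th non-isolated constraint, where $i$ is determined by the lists. For $r/k\le h\le T/2$, the number of non-isolated constraints among the first $h$ is hypergeometric with variance of order $n$. It therefore equals $i$ with probability $O(n^{-1/2})$. Summing over $h\in I_n$ proves the claim, since $r/k\le H\le T/2$ w.h.p. \qed

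\subsection{Proof of Theorem~\ref{thm:df}(3)}\label{sec:sat}
We fix pure variables of large degree to the wrong value. Put
\[
\xi=j/n,\qquad \ell=\log(1/\xi),\qquad d=\Big\lfloor\frac{\ell}{8\log\ell}\Big\rfloor,\qquad u=\Big\lceil\frac{4j}d\Big\rceil,\qquad N=ud\in[4j,5j].
\]
We take $c$ small, so that $\ell$ is large and $m=\Theta(n)$. Let $Z$ be the set of the first $\lfloor n\xi^{3/4}\rfloor$ variables. Call $v\in Z$ \emph{good} if it occurs in exactly $d$ clauses of $\Phi_m$, always positively, and these clauses contain no other variable of $Z$.

A given $v\in Z$ is good with probability at least $C^{-1}(Cd)^{-d}\ge\xi^{1/6}$. The number of good variables thus has mean at least $j\xi^{-1/12}/2\ge10j$. Changing one clause changes this number by at most $2k$, so its variance is $O(n)=o(j^2)$. Hence w.h.p.\ there are at least $u$ good variables. Let $U$ consist of the first $u$ of them, and let $\sigma$ set them all to false.

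Substituting $\sigma$ leaves a formula $\varphi\wedge B$. Here $\varphi$ consists of the clauses that avoid $U$, and $B$ consists of $N$ shortened clauses. Goodness is determined by the traces on $Z$. So, given $\varphi$ and $U$, the clauses of $B$ are independent uniform $(k-1)$-clauses on $[n]\setminus Z$.

We build a copy $B'$ of $B$ from clauses $m+1,\dots,m+N$ of the process. If such a clause has at most one variable in $Z$, keep a uniform choice of $k-1$ of its literals outside $Z$. Otherwise call the clause \emph{exceptional}, and draw an independent $(k-1)$-clause on $[n]\setminus Z$ in its place. Then $(\varphi,B')$ has the same law as $(\varphi,B)$.

\emph{The assignment does not extend.} Suppose that $\varphi\wedge B'$ is satisfiable. Setting $U$ to true then satisfies all clauses of $\Phi_{m+N}$ except possibly the exceptional ones. Their number is binomial with mean $O(j\xi^{3/2})$, so w.h.p.\ it is at most $u'=\lceil j\sqrt\xi\,\rceil$. Deleting $u'$ variables therefore makes $\Phi_{m+N}$ satisfiable.

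For small $c$ we have $Ku'\log(en/u')\le j$ and $K_0u'\le r$. Theorem~\ref{thm:ext} and Lemma~\ref{lem:sparse} then imply that $\Phi_{m+3j}$ is satisfiable, outside an event of probability $o(1)$. But $m+3j\ge m_c+2j$, so this has probability $o(1)$ by Lemma~\ref{lem:window}. Thus w.h.p.\ $\sigma$ does not extend.

\emph{The assignment is locally consistent.} A minimally unsatisfiable CNF formula has more clauses than variables \cite{AL}. Fix a set of $w\le K_0u$ variables. The number of clauses of $\Phi_m\wedge B'$ inside it is a sum of independent indicators with mean at most
\[
m(w/n)^3+N(2w/n)^2\le C\xi w^2/n .
\]
The probability of an unsatisfiable subformula on at most $K_0u$ variables is therefore at most
\[
\sum_{w\ge1}\frac{n^w}{w!}\,\frac{(C\xi w^2/n)^{w+1}}{(w+1)!}\le\frac1n\sum_{w\ge1}w\,(Ce^2\xi)^{w+1}=O(1/n).
\]
So w.h.p.\ $\sigma$ is locally consistent, and $\df(\Phi_m)\le u\le Cj\log\ell/\ell$.

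For critical $m$, apply this bound with $j/\sqrt n$ tending to infinity sufficiently slowly. \qed

\end{document}
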